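# The Optimal Panel Length for Mixed Membership Estimation in Network Autoregression

Claude

*Autonomous unpublished manuscript*

**Summary** A panel of $N$ series, observed for $T$ periods, follows an autoregression on an unobserved mixed membership network with degrees of order $d$. Wang and Xu estimate the memberships with average squared error $O_p(\log N/d+N/T)$, provided that $T\gg N\log N$. Under weaker assumptions, and for every $T$, we construct a polynomial-time estimator whose expected error is at most of order
$$\frac1d+\frac NT\,e^{-cT/d^2}.$$
We also prove a minimax lower bound of the same form. It follows that the number of periods needed to reach error $\epsilon$ has exact order $d^2\log\{1+N/(\epsilon d^2)\}$. This holds from logarithmic degrees to dense networks, and down to the accuracy $1/d$ available when the network is observed.

**JEL Classification:** C14, C32, C38.

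**Keywords:** *Network Autoregression, Mixed Membership, Latent Group, Minimax Rate, Sample Complexity.*

## 1. INTRODUCTION

Cross-sectional dependence in a panel often runs through links that the econometrician cannot see. When the links are organized by latent groups, one would like to learn the groups from the panel alone. Guðmundsson and Brownlees (2021) do so when each unit belongs to one group. Wang and Xu, henceforth WX, introduce the mixed membership network autoregression (MMNAR), in which a unit may belong to several. They estimate the coefficient matrix by least squares and apply Mixed-SCORE to it. Their Theorem 2.3 bounds the average squared membership error by $O_p(\log N/d+N/T)$ when $N\log N/T\to0$.

That result requires more periods than units, and it leaves open whether $N/T$ is the true cost of not observing the network. There is reason to doubt that it is. An active coefficient has size about $1/d$, while the noise in one sample autocovariance has size about $T^{-1/2}$. Once $T$ exceeds $d^2$, large entries are much more informative than small ones, and least squares makes no use of this.

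This paper makes three contributions. The first is an estimator with risk at most of order $1/d+(N/T)e^{-cT/d^2}$. It needs no relation between $T$ and $N$ and no knowledge of $d$. For example, if $d=\sqrt N$ and $T=N\log^2N$, the bound of WX is $1/\log^2N$ and ours is $N^{-1/2}$. If $d$ is a large multiple of $\log N$, then order $\log^3N$ periods suffice.

The second contribution is a lower bound of the same form for all estimators. Together the two bounds determine the required panel length up to a constant factor. The third is a relaxation of the assumptions. WX assume that their vertex-hunting routine is stable under average errors, whereas we give a routine and prove its stability. We also drop positive definiteness of the symmetrized interaction matrix, the balance condition on a leading eigenvector, and uniformity of the link weights.

Several strands of earlier work are relevant. The first concerns pure groups in dynamic systems. Martin et al. (2026) cluster the sample covariance matrix and, in their adjacency model, obtain misclustering error of order $1/d+(N/T)\log(N+T)$. Kim and Baek (2026) allow a lasso first stage before spectral clustering. For binary chains on a dense graph, Chevallier and Ost (2024) show that order $N$ periods are necessary and sufficient up to logarithms. The second strand concerns observed networks. There the benchmark $1/d$ comes from Jin and Ke (2017), Jin et al. (2024) and Ke and Wang (2022), and the cone geometry that we use appears in Mao et al. (2018). The third concerns sparse dynamics. Bento et al. (2010) and Basu and Michailidis (2015) show that sparse coefficients can be learned from short samples. Recovering every link by a union bound takes order $d^2\log N$ periods here, while our gain starts at order $d^2$.

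Finally, transforming entries before a spectral step is an established idea in principal component analysis; see Deshpande and Montanari (2016) and Perry et al. (2018). It does not apply directly here. A threshold detects a link with a probability that depends on the degrees of both endpoints, and this distorts the low-rank structure that identifies mixed memberships. Our estimator is built to remove that distortion.

Section 2 presents the model, the estimator and the results. Section 3 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product. Positive constants $c,C$ depend only on $K$ and $z$, introduced below, and may change between occurrences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

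## 2. MODEL, IDENTIFICATION, AND ESTIMATION

### 2.1. The model

There are $K\ge2$ groups. The rows $\pi_i'$ of $\Pi\in\mathbb R^{N\times K}$ are probability vectors. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N)$ have positive diagonal, and suppose that $\Omega=\Theta\Pi B\Pi'\Theta$ has entries in $[0,1]$.

**Definition 2.1 (MMNAR).** Draw $A_{ij}\sim\text{Bernoulli}(\Omega_{ij})$ and $w_{ij}\sim\nu$, all independently. Set $W_{ij}=A_{ij}w_{ij}$, $D_i=\sum_j(W_{ij}+W_{ji})$ and $D=\operatorname{diag}(D_i)$. Given $W$, the observations $Y_1,\dots,Y_T$ come from the stationary solution of
$$Y_t=\mu+\Phi Y_{t-1}+\sigma\varepsilon_t,\qquad \Phi=\rho D^{-1/2}WD^{-1/2},\tag{2.1}$$
where the $\varepsilon_t$ are independent $\mathcal N(0,I_N)$ vectors, $\sigma>0$, and $0^{-1/2}=0$.

WX take $\nu$ to be uniform. The Cauchy–Schwarz inequality gives $\|\Phi\|\le\rho$. Let $\bar w$ be the mean of $\nu$, and put $\bar D=\mathbb ED$ and $\bar\Phi=\rho\bar w\bar D^{-1/2}\Omega\bar D^{-1/2}$. As in WX, the loss is
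$$\ell(\hat\Pi,\Pi)=\min_P N^{-1}\|\hat\Pi-\Pi P\|_F^2,$$
where $P$ ranges over permutation matrices. It is at most 2 for membership matrices.

### 2.2. Identification

Fix $z\ge4K$. Let $\mathcal M(N,d)$ be the set of parameters satisfying the following conditions.

**Assumption 2.1.**

1. $\|\Theta\|_F^2=d$ and $\max_i\theta_i\le z\min_i\theta_i$.
2. $B$ has nonnegative entries and unit diagonal, and $\|B\|,\|B^{-1}\|\le z$.
3. For each $k$, at least $N/z$ units are pure in group $k$, that is, $\pi_i=e_k$.
4. $1/z\le\rho\le1-1/z$, and $\nu$ is supported on $[1/z,1]$.
5. The second largest eigenvalue of $\bar\Phi+\bar\Phi'$ is at most $(1-1/z)\rho$.

The largest eigenvalue in part 5 is $\rho$, with positive eigenvector $\bar D^{1/2}\mathbf 1$. Part 5 is therefore the eigengap condition in Assumption 2.2(3) of WX. Rescaling the weights leaves $\Phi$ unchanged, so the endpoint 1 in part 4 is a normalization. Hence every sequence covered by Theorem 2.3 of WX satisfies Assumption 2.1 for some fixed $z$. Note also that $d\le z^2N$, because pure units have $\theta_i\le1$.

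The following procedure recovers $\Pi$ from any matrix close to one of mixed membership form. Ties and undefined expressions are resolved arbitrarily.

**Algorithm 1 (cone recovery).** Input: $F\in\mathbb R^{N\times N}$.

1. Let $\hat U$ hold the $K$ leading left singular vectors of $F$, and let $\hat x_i'$ be row $i$ of $\sqrt N\hat U$. Put $\hat r_i=\hat x_i/\|\hat x_i\|$ and $\hat S=\hat U'F\hat U/N$.
2. Let $s_i$ be the smallest radius of a closed ball around $\hat r_i$ containing at least $N/(2z)$ of the points $\hat r_j$.
3. Choose $i_1,\dots,i_K$ to minimize
$$\sum_ks_{i_k}^2+\frac1N\sum_j\operatorname{dist}^2\{\hat r_j,\operatorname{cone}(\hat r_{i_1},\dots,\hat r_{i_K})\},$$
and put $\hat R=[\hat r_{i_1},\dots,\hat r_{i_K}]$.
4. Let $\hat\pi_i$ be the probability vector with $\hat\pi_{ik}\propto(\hat r_{i_k}'\hat S\hat r_{i_k})_+^{1/2}\{(\hat R^{-1}\hat x_i)_k\}_+$.

For fixed $K$ this takes polynomial time.

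**Lemma 2.1.** *Let $\Pi$ and $B$ satisfy parts 2 and 3 of Assumption 2.1. Let $\tilde\Theta$ be positive diagonal with $\max_i\tilde\theta_i\lesssim\min_i\tilde\theta_i$. For every $F$, the output of Algorithm 1 satisfies*
$$\ell(\hat\Pi,\Pi)\lesssim\|F-\tilde\Theta\Pi B\Pi'\tilde\Theta\|^2/\|\tilde\Theta\|_F^4 .$$

Taking $F=\mathbb EW$ shows that $\Pi$ is identified from the mean network up to labels.

### 2.3. Estimation

Given $W$, the variance and first autocovariance of $Y_t/\sigma$ are $\Sigma=\sum_{k\ge0}\Phi^k\Phi'^k$ and $\Gamma=\Phi\Sigma$. Define
$$L=\Gamma-\Phi=\Phi^2\Sigma\Phi',\qquad D_{\rm av}=N^{-1}\sum_iD_i,\qquad v_i=(D_i/D_{\rm av})^{1/2}.$$
The estimator rests on two identities:
$$(\Phi+\Phi')v=\rho v,\qquad v_iv_j(\Gamma-L)_{ij}=\rho W_{ij}/D_{\rm av}.\tag{2.2}$$

The first lets us estimate $v$. The second shows that rescaling by $v$ removes the individual degrees from the signal. Rescaling makes the noise variances unequal, so we add noise until they are equal again. An odd transformation of the entries then has mean approximately proportional to $\Omega$, whatever the weight distribution.

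Fix an odd, nondecreasing, twice continuously differentiable function $f$ with $f=0$ on $[0,1]$ and $f=1$ on $[2,\infty)$. The tuning constants $\Lambda$ (large), $\kappa$ (small) and $\kappa_1$ (small) are chosen in this order and depend only on $K$ and $z$.

**Algorithm 2 (equalized thresholding).** Input: $Y_1,\dots,Y_T$.

1. Put $n=\lfloor T/6\rfloor$. For $b=1,2,3$, take the $n$ pairs $(Y_{t+1},Y_t)$ with $2(b-1)n<t\le(2b-1)n$. Let $\hat\Gamma_b$ be their sample cross-covariance and $\hat\Sigma_b$ the sample covariance of the $Y_t$, both demeaned and with divisor $n$. Put $\hat\sigma^2=\operatorname{tr}\hat\Sigma_1/N$ and $G_b=\hat\Gamma_b/\hat\sigma^2$.
2. Put $\hat\Phi=\hat\Gamma_1\hat\Sigma_1^{-1}$. Replace it by zero if it is undefined or has norm above 2.
3. Put $\hat d=N/\langle G_1,G_2\rangle_+$, possibly infinite, and $\tau=\kappa/\hat d$.
4. Take an eigenvector of $\hat\Phi+\hat\Phi'$ for its largest eigenvalue, with norm $\sqrt N$. Let $\hat v$ be its entrywise absolute value, clipped to $[1/\Lambda,\Lambda]$.
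5. Let $\hat L$ be the best rank-$K$ approximation of $G_1-\hat\Phi$, with entries then clipped to $[0,\Lambda/N]$.
6. On the event $\mathcal S=\{\hat d\le\kappa_1N,\ n\tau^2\ge\Lambda^4\}$, draw independent standard normals $\xi_{ij}$ and put
$$Z_{ij}=\hat v_i\hat v_j(G_3-\hat L)_{ij}+\Big(\frac{\Lambda^4-\hat v_i^2\hat v_j^2}{n}\Big)^{1/2}\xi_{ij},\qquad F_{ij}=f(Z_{ij}/\tau).$$
Otherwise put $F=\hat\Phi$.
7. Apply Algorithm 1 to $F$.

### 2.4. Large-sample theory

Throughout, $d\ge C_0\log N$ for a sufficiently large $C_0=C_0(K,z)$. This is weaker than the condition $d/\log N\to\infty$ of WX. For $a>0$, write
$$r_a=\frac1d+\frac NTe^{-aT/d^2}.$$
The two lemmas below hold uniformly over $\mathcal M(N,d)$. The first controls the preliminary estimates.

**Lemma 2.2.** *If $T\ge\min(N,d^2)$, then with probability at least $1-Cr_1$,*
$$\hat d\asymp d,\qquad\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\lesssim\frac1d+\frac1{\sqrt T},\qquad\|\hat\Phi-\bar\Phi\|^2\lesssim\frac1d+\frac NT,$$
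$$\frac{\|\hat v-v\|^2}N\lesssim\frac NT,\qquad\|\hat L-L\|_F^2\lesssim\frac1d+\frac NT+\frac N{d^3}.$$

These estimates are no more accurate than least squares. However, $f$ is flat near zero and near the value taken by an active link. Their errors therefore reach $F$ only through an exponentially small factor.

**Lemma 2.3.** *If $T\ge\min(N,d^2)$, then*
$$\mathbb E\Big[1_{\mathcal S}\min\Big\{1,\inf_{1/2\le\gamma\le1}d^{-2}\|F-\gamma\Omega\|^2\Big\}\Big]\le Cr_c .$$

This leads to the main result.

**Theorem 2.1.** *For every $T$ and every $d\ge C_0\log N$, the output of Algorithm 2 satisfies*
$$\sup_{\mathcal M(N,d)}\mathbb E\,\ell(\hat\Pi,\Pi)\le C\Big(\frac1d+\frac NTe^{-cT/d^2}\Big).$$

Only the constants in this bound can be improved.

**Theorem 2.2.** *Let $C_0\log N\le d\le N$. For every $T$ and every estimator $\hat\Pi$, possibly randomized,*
$$\sup_{\mathcal M(N,d)}\mathbb P\Big[\ell(\hat\Pi,\Pi)\ge c\min\Big\{1,\frac1d+\frac NTe^{-CT/d^2}\Big\}\Big]\ge\frac18 .$$
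*This holds for each admissible $\rho$ and $\nu$, even when all parameters other than $\Pi$ are known.*

In particular, the lower bound applies to the uniform weights of WX. Let $T^*(\epsilon)$ be the smallest $T$ for which the minimax expected loss over $\mathcal M(N,d)$ is at most $\epsilon$.

**Corollary 2.1.** *If $C_0\log N\le d\le N$ and $C/d\le\epsilon\le c$, then*
$$T^*(\epsilon)\asymp d^2\log\Big(1+\frac N{\epsilon d^2}\Big),$$
*and Algorithm 2 attains this order.*

There are three regimes. For $T\le d^2$, the minimax risk has order $\min(1,N/T)$, so the time-series term of WX is sharp. Beyond order $d^2$, that term decays exponentially in $T/d^2$. For $T\ge Cd^2\log(1+N/d)$, the risk has order $1/d$, as if the network were observed. When $d\le N^{1/2-a}$ for a fixed $a>0$, order $d^2\log N$ periods are both necessary for consistency and sufficient for the rate $1/d$.

## 3. CONCLUSION

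The panel length needed to estimate mixed memberships to accuracy $\epsilon$ has order $d^2\log\{1+N/(\epsilon d^2)\}$. It agrees with the least-squares requirement $N/\epsilon$ when $\epsilon d^2\gtrsim N$, and it can be far smaller otherwise.

The constants in the two exponents are not matched, so in the intermediate regime the risk is determined only up to constant factors in $T$ and in the risk. The analysis keeps the Gaussian homoskedastic innovations of WX. The tuning constants are chosen for the proofs, and we have not studied them numerically.

## REFERENCES

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43, 1535–1567.

Bento, J., M. Ibrahimi, and A. Montanari (2010). Learning networks of stochastic differential equations. *Advances in Neural Information Processing Systems* 23.

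Chevallier, J. and G. Ost (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.

Deshpande, Y. and A. Montanari (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* 17.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225, 2–26.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, J. and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239, 105369.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Kim, Y. and C. Baek (2026). Latent community paths in VAR-type models via dynamic directed spectral co-clustering. arXiv:2604.12563.

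Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133, 1273–1282.

Mao, X., P. Sarkar, and D. Chakrabarti (2018). Overlapping clustering models, and one (class) SVM to bind them all. *Advances in Neural Information Processing Systems* 31.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Nourdin, I. and G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46, 2416–2451.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

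Wang, E. and S. Xu. Mixed membership estimation in Bayesian network autoregression. Manuscript, University of Mannheim.

## APPENDIX A: PROOFS OF RESULTS

Algorithm 2 is invariant to location and scale, so we take $\mu=0$ and $\sigma=1$. Since $C_0\log N\le d\le z^2N$, both $d$ and $N$ are large when $C_0$ is. Besides textbook inequalities, we use three published results.

**(R1)** If an $N\times N$ matrix $X$ has independent centered entries bounded by 1, and the variances in each row and column sum to at most $s^2$, then $\mathbb P(\|X\|>Cs+t)\le2Ne^{-ct^2}$. This is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation.

**(R2)** If $H$ is fixed and $G$ has independent standard normal entries, then
$$\mathbb E\|H\circ G\|^2\lesssim\mathcal V(H):=\max_i\sum_jH_{ij}^2+\max_j\sum_iH_{ij}^2+\Big(\sum_{i,j}H_{ij}^4\Big)^{1/2}.$$
Latała (2005) bounds the first moment. The variance is at most $\max H_{ij}^2$ by the Gaussian Poincaré inequality.

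**(R3)** If $F$ is a bounded $C^1$ matrix-valued function, and $\zeta,\tilde\zeta$ are independent standard normal vectors, then $\mathbb E\|F(\zeta)-\mathbb EF(\zeta)\|^2\le(\pi/2)^2\,\mathbb E\|\sum_l\tilde\zeta_l\partial_lF(\zeta)\|^2$ (Pisier, 1986, Theorem 2.2).

### Auxiliary lemmas

**Lemma A.1.** *Let $\|M\|\le\rho_1:=1-1/(2z)$. Suppose the entries of $M$ are $O(1/d)$ and its rows and columns have norm $O(d^{-1/2})$. Let $Y_t=MY_{t-1}+\varepsilon_t$ be stationary or start from $Y_0=0$.*

*(a) The stacked vector $(Y_1,\dots,Y_n)$ has covariance of norm $O(1)$.*

*(b) The cross-covariance $\mathcal C_{ij}$ of the paths of units $i$ and $j$ satisfies $\|\mathcal C_{ij}-1\{i=j\}I\|\lesssim1/d$.*

*(c) Started from any $Y_0=y$, the law of $(Y_t)_{t\ge k}$, $k\ge1$, is within total variation $C\rho_1^k(\|y\|+\sqrt N)$ of the stationary law.*

**Proof.** The moving average representation has operator norm at most $\sum_k\rho_1^k$, which gives (a).

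Next, $\operatorname{Cov}(Y_{t+k},Y_t)=M^k+M^{k+1}\operatorname{Var}(Y_{t-1})M'$. Apart from the identity at $k=0$, each entry is $O(\rho_1^k/d)$. Here we use the entry bound for $M$ itself, and the row and column bounds for the two outer factors of any longer product. Summing over $k$ gives (b).

From starting points $y$ and $\tilde y$, the laws of $Y_k$ are Gaussian with a common covariance $\succeq I$, and their means differ by $M^k(y-\tilde y)$. Averaging over a stationary $\tilde y$ and using the Markov property gives (c). ∎

**Lemma A.2.** *Put $\bar L=\bar\Phi^2\Sigma\bar\Phi'$. On an event $\mathcal E$, determined by $W$ and of probability at least $1-CN^{-3}$, the following hold.*

*(a) $D_i\asymp d$ and $\Phi_{ij}\asymp A_{ij}/d$. Consequently $\|\Phi\|_F^2\asymp N/d$, and Lemma A.1 applies to $\Phi$.*

*(b) $\|A-\Omega\|\lesssim\sqrt d$ and $\|\Phi-\bar\Phi\|+\|L-\bar L\|\lesssim d^{-1/2}$.*

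*(c) $0\le\bar L_{ij}\lesssim1/N$ and $\|L-\bar L\|_F^2\lesssim1/d+N/d^3$.*

*(d) $\max_{i,j}|L_{ij}|\lesssim d^{-1}\{d^{-1/2}+(d/N)^{1/2}\}$.*

**Proof.** We have $\theta_i^2\asymp d/N$ and $\bar D_i=\bar w\theta_i\pi_i'(B+B')\sum_j\theta_j\pi_j$. Parts 2 and 3 of Assumption 2.1 give $\bar D_i\asymp d$. Also $\Omega_{ij}\lesssim d/N$ and $\bar\Phi_{ij}\lesssim1/N$. Bernstein's inequality gives (a). By (R1), $\|A-\Omega\|+\|W-\mathbb EW\|\lesssim\sqrt d$ with the stated probability.

Applying $W-\mathbb EW$ and its transpose to $\mathbf 1$ gives $\sum_i(D_i-\bar D_i)^2\lesssim Nd$. With $R=(\bar DD^{-1})^{1/2}$,
$$\Phi-\bar\Phi=\rho D^{-1/2}(W-\mathbb EW)D^{-1/2}+(R\bar\Phi R-\bar\Phi).$$
The first term has norm $O(d^{-1/2})$. The second has squared Frobenius norm $\lesssim N^{-1}\sum_i(R_{ii}-1)^2\lesssim1/d$. Since $\|\Sigma\|\lesssim1$, (b) follows.

The matrices $\bar\Phi$ and $\Sigma$ are entrywise nonnegative, and the rows of $\bar\Phi$ have norm $O(N^{-1/2})$. This bounds $\bar L_{ij}$. Substitute $\Phi=\bar\Phi+E$ into the three explicit factors $\Phi$ of $L$. Then $L-\bar L$ is a sum of six terms of rank at most $K$ and norm $O(d^{-1/2})$, plus $E^2\Sigma E'$, which has norm $O(d^{-3/2})$. This gives (c).

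Finally, the row sums of $\Phi$ are bounded, so $\|e_i'\Phi^2\|\le\|e_i'\Phi\|\|E\|+\|e_i'\Phi\bar\Phi\|\lesssim d^{-1}+N^{-1/2}$. Multiplying by $\|\Sigma\Phi'e_j\|\lesssim d^{-1/2}$ gives (d). ∎

We choose $\Lambda$ so that $1/\Lambda\le v_i\le\Lambda$ and $\bar L_{ij}\le\Lambda/N$ on $\mathcal E$.

**Lemma A.3.** *Condition on $W$, with $\mathcal E$ holding, and consider one block. For every fixed matrix $R$, there are independent standard normals $g_l$ such that*
$$\langle R,\hat\Gamma-\mathbb E\hat\Gamma\rangle=\sum_l\lambda_l(g_l^2-1),\qquad\max_l|\lambda_l|\lesssim\frac{\|R\|}n,\qquad\sum_l\lambda_l^2\lesssim\frac{\|R\|_F^2}n.\tag{A.1}$$
*The same holds for $\hat\Sigma$. Moreover,*
$$\|\mathbb E\hat\Gamma-\Gamma\|+\|\mathbb E\hat\Sigma-\Sigma\|\lesssim1/n,\qquad n\operatorname{Var}\hat\Gamma_{ij}=1+O(1/d+1/n).\tag{A.2}$$

**Proof.** Let $X$ be the $N\times(n+1)$ data matrix of the block. Then $\hat\Gamma=XJX'/n$, where $J$ is a shift matrix minus an outer product of unit vectors. It satisfies $\|J\|\le1$, $\|J\|_F^2=n-1$ and $|\operatorname{tr}J^2|\le3$.

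Thus $\langle R,\hat\Gamma\rangle$ is a Gaussian quadratic form with matrix $R\otimes J/n$. Diagonalizing it and using Lemma A.1(a) gives (A.1). For $\hat\Sigma$, replace $J$ by a centering projection.

The biases are, up to sign, covariances of block averages, so they are $O(1/n)$ by Lemma A.1(a). By Wick's formula,
$$n^2\operatorname{Var}\hat\Gamma_{ij}=\operatorname{tr}(\mathcal C_{ii}J\mathcal C_{jj}J')+\operatorname{tr}(J\mathcal C_{ji}J\mathcal C_{ji}).$$
By Lemma A.1(b), this is $n+O(n/d+1)$, also when $i=j$. ∎

Bernstein's inequality and (A.1) give, for unit vectors $u_1,u_2$,
$$\mathbb P\{|u_1'(\hat\Gamma-\mathbb E\hat\Gamma)u_2|>t\}\le2e^{-cn\min(t,t^2)},\tag{A.3}$$
and likewise for $\hat\Sigma$.

If $T\ge\min(N,d^2)$, then $\sqrt N\rho_1^n\le1/N$. The blocks are $n$ periods apart. By Lemma A.1(c), replacing them by blocks that are independent given $W$ changes their law by $O(1/N)$ in total variation. Since $1/N\lesssim1/d$, we make this replacement in the proofs of Lemmas 2.2 and 2.3.

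### Proof of Lemma 2.1

By scale invariance, assume $\|\tilde\Theta\|_F^2=N$, so that $\tilde\theta_i\asymp1$. Put $\tilde\Omega=\tilde\Theta\Pi B\Pi'\tilde\Theta$ and $\delta=\|F-\tilde\Omega\|/N$. Since the loss is bounded, we may assume $\delta$ is below a small constant.

*Population geometry.* The pure units ensure that the eigenvalues of $\Pi'\tilde\Theta^2\Pi$, and the $K$ nonzero singular values of $\tilde\Omega$, have order $N$. By Wedin's theorem, the column space of $\tilde\Theta\Pi$ has an orthonormal basis $U$ with $\|\hat U-U\|_F\lesssim\delta$. The rows of $\sqrt NU$ are $x_i=\tilde\theta_iV\pi_i$, where $\|V\|,\|V^{-1}\|\lesssim1$. With $S=U'\tilde\Omega U/N$, we have $V'SV=B$ and $\|\hat S-S\|\lesssim\delta$.

Let $R$ have columns $R_k=V_k/\|V_k\|$. Since $B_{kk}=1$,
$$(R_k'SR_k)^{1/2}=1/\|V_k\|,\qquad(R_k'SR_k)^{1/2}(R^{-1}x_i)_k=\tilde\theta_i\pi_{ik}.\tag{A.4}$$
The points $r_i=x_i/\|x_i\|$ lie in $\operatorname{cone}(R)$, and $r_i=R_k$ for pure units of group $k$. Also $\sum_i\|\hat r_i-r_i\|^2\lesssim N\delta^2$.

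*The selected cone.* Call $i$ good if $\|\hat r_i-r_i\|\le C\delta$, with $C$ so large that fewer than $N/(2z)$ units are not good. Each group then has more than $N/(2z)$ good pure units. Selecting one from each group makes the objective in step 3 $O(\delta^2)$, so the minimum is $O(\delta^2)$.

It follows that $s_{i_k}\lesssim\delta$. The corresponding ball contains a good point, so $\hat R=RP_1+O(\delta)$ for a bounded nonnegative matrix $P_1$. The second term of the objective shows that some good pure unit of each group lies within $O(\delta)$ of $\operatorname{cone}(\hat R)$. Hence $R=\hat RP_2+O(\delta)$ for a nonnegative $P_2$.

The functional $y\mapsto\mathbf 1'R^{-1}y$ is at least 1 on unit vectors of $\operatorname{cone}(R)$. It is therefore at least $1/2$ on the columns of $\hat R$, which shows that $P_2$ is bounded. Consequently $P_1P_2=I+O(\delta)$.

For each $k$ there is thus an index $j(k)$ with $(P_1)_{k,j(k)}(P_2)_{j(k),k}\ge1/(2K)$, and then $(P_2)_{j(k),k}\ge c$. For $l\ne k$, nonnegativity gives $(P_1)_{l,j(k)}\lesssim(P_1P_2)_{lk}\lesssim\delta$. Column $j(k)$ of $\hat R$ is a unit vector, so it lies within $O(\delta)$ of $R_k$. The $R_k$ are separated, so $j(\cdot)$ is a permutation.

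After relabeling, (A.4) shows that the unnormalized vector in step 4 is within $C(\|\hat x_i-x_i\|+\delta)$ of $\tilde\theta_i\pi_i$. Normalization preserves this bound up to a constant. Squaring and averaging completes the proof. ∎

### Proof of Lemma 2.2

Condition on $W$, with $\mathcal E$ holding. By Lemmas A.1 and A.3, $\hat\sigma^2$ has mean $1+O(1/d+1/n)$ and variance $O(1/(Nn))$. Chebyshev's inequality gives its bound with probability $1-C/N$.

Since $I\preceq\Sigma\preceq CI$ and $n\gtrsim d$, the mean of $\langle\hat\Gamma_1,\hat\Gamma_2\rangle$ is $\|\mathbb E\hat\Gamma_1\|_F^2\asymp N/d$. By conditioning on one block and using (A.1), its variance is
$$\lesssim\mathbb E\|\hat\Gamma_1\|_F^2/n\lesssim(N/d+N^2/n)/n .$$
So $\hat d\asymp d$ outside a further event of probability $C\{d/(Nn)+d^2/n^2\}$. This is $O(1/d)$ if $T\ge d^2$, and $O(N/T)$ if $N\le T<d^2$. In both cases it is $O(r_1)$.

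Suppose $n\ge C_1N$ with $C_1$ large. By (A.3), (A.2) and a net argument,
$$\|\hat\Gamma_1-\Gamma\|+\|\hat\Sigma_1-\Sigma\|\lesssim\sqrt{N/T}$$
with probability at least $1-4e^{-N}$. Then $\hat\Sigma_1\succeq I/2$ and $\|\hat\Phi-\Phi\|\lesssim\sqrt{N/T}$. Lemma A.2(b) gives the bound for $\hat\Phi-\bar\Phi$.

By (2.2), the positive vector $v$ is a leading eigenvector of $\Phi+\Phi'$. Assumption 2.1(5) and Weyl's inequality bound its eigengap away from zero. The Davis–Kahan theorem gives the bound for $\hat v$, since taking absolute values and clipping cannot increase the error.

Next, $\|G_1-\hat\Phi-\bar L\|\lesssim\sqrt{N/T}+d^{-1/2}$, and $\bar L$ has rank at most $K$. Hence $\|\hat L-\bar L\|_F$ obeys the same bound, and Lemma A.2(c) gives the claim for $\hat L$.

If $n<C_1N$, the truncations make $\|\hat\Phi-\bar\Phi\|$, $\|\hat v-v\|^2/N$ and $\|\hat L-\bar L\|_F$ bounded. The same claims follow because $N/T\gtrsim1$. ∎

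### Proof of Lemma 2.3

Until Step 4, condition on $W$ and the first two blocks, and assume that $\mathcal E$, $\mathcal S$ and the conclusions of Lemma 2.2 hold. Then $\tau\asymp1/d$, $n\gtrsim d^2$ and $\hat\sigma^2=1+O(1/d)$. Put $x=N/d^2$, so that $N/n\lesssim x$.

*Step 1: the means avoid the region where $f$ varies.* Let $\beta_{ij}=\hat v_i\hat v_j/\hat\sigma^2$, $a_{ij}=\mathbb EZ_{ij}$ and $a^*_{ij}=v_iv_j\Phi_{ij}$. Then
$$a_{ij}=\beta_{ij}(\Phi_{ij}+E_{ij}),\qquad E=L-\hat\sigma^2\hat L+\mathbb E\hat\Gamma_3-\Gamma.\tag{A.5}$$
Choose $\kappa$ so small that $\rho/(zD_{\rm av})\ge4\tau$, and that $\beta_{ij}\Phi_{ij}\ge4\tau$ whenever $A_{ij}=1$. Then choose $\kappa_1$ small and $C_0$ large. Lemma A.2(d), the bound $\hat L_{ij}\le\Lambda/N$ and (A.2) give $|\beta_{ij}E_{ij}|\le\tau/2$.

Thus $a_{ij}$ and $a_{ij}^*$ both lie in $[-\tau/2,\tau/2]$ if $A_{ij}=0$, and both exceed $3\tau$ if $A_{ij}=1$. The segment between them is at distance at least $\tau/2$ from $\{y:\tau\le|y|\le2\tau\}$, which supports the derivatives of $f(\cdot/\tau)$.

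Let $U_{ij}=Z_{ij}-a_{ij}$, and let $U^*\sim\mathcal N(0,\Lambda^4/n)$ be independent of everything else. By (A.3), there is $c_1>0$ such that
$$\mathbb P(|U_{ij}|\ge\tau/4)+\mathbb P(|U^*|\ge\tau/4)\lesssim q:=e^{-c_1T/d^2}.\tag{A.6}$$

*Step 2: bias.* Define $g(a)=\mathbb Ef\{(a+U^*)/\tau\}$ and $h(w)=g(\rho w/D_{\rm av})$. By (2.2), $g(a_{ij}^*)=h(W_{ij})$.

We first replace $U_{ij}$ by $U^*$, using a standard interpolation (see Nourdin and Peccati, 2012). Take the representation (A.1) for $R=e_ie_j'$ and put
$$\mathcal T=2\beta_{ij}^2\sum_l\lambda_l^2g_l^2+(\Lambda^4-\hat v_i^2\hat v_j^2)/n .$$
Gaussian integration by parts gives $\mathbb E[U_{ij}\phi(U_{ij})]=\mathbb E[\mathcal T\phi'(U_{ij})]$ for $C^1$ functions $\phi$ with bounded derivative. By (A.2), $\mathbb E\mathcal T=\Lambda^4/n+O(1/(nd))$. By (A.1), $\operatorname{Var}\mathcal T\lesssim n^{-3}\lesssim(nd)^{-2}$.

With $U(t)=\sqrt t\,U_{ij}+\sqrt{1-t}\,U^*$,
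$$\frac{\partial}{\partial t}\mathbb Ef\Big(\frac{a_{ij}+U(t)}\tau\Big)=\frac1{2\tau^2}\mathbb E\Big[\Big(\mathcal T-\frac{\Lambda^4}n\Big)f''\Big(\frac{a_{ij}+U(t)}\tau\Big)\Big].$$
Cauchy–Schwarz, Step 1 and $n\tau^2\ge1$ yield $|\mathbb EF_{ij}-g(a_{ij})|\lesssim\sqrt q/d$.

Step 1 also gives $|g'|\lesssim qd$ between $a_{ij}$ and $a^*_{ij}$. With $\delta_i=|\hat v_i-v_i|$, (A.5) therefore implies
$$|\mathbb EF_{ij}-h(W_{ij})|\lesssim\sqrt q/d+qA_{ij}(\delta_i+\delta_j+1/d)+qd|E_{ij}|.$$
The spectral norm of a matrix is at most that of any entrywise majorant of its absolute value. We have $\|A\|\lesssim d$ and, by Lemmas A.2 and 2.2,
$$\|\operatorname{diag}(\delta)A\|\le\Lambda\|A-\Omega\|+\|\operatorname{diag}(\delta)\Omega\|_F\lesssim\sqrt d+d\sqrt x,\qquad\|E\|_F\lesssim d^{-1/2}+\sqrt x .$$
The first bound also holds for $A\operatorname{diag}(\delta)$. Hence
$$d^{-2}\|\mathbb EF-h(W)\|^2\lesssim1/d+q(x+x^2).\tag{A.7}$$

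*Step 3: fluctuation.* Write the third block $X$ and the $\xi_{ij}$ as a linear image of a standard normal vector $\zeta$. By Lemma A.1(a), the linear map has bounded norm. The gradient of $\langle R,XJX'\rangle$ in $X$ is $RXJ'+R'XJ$. So for every fixed matrix $R$,
$$\|\nabla_\zeta\langle R,Z\rangle\|^2\le\Xi\|R\|_F^2/n,\qquad\Xi=C(1+\|X\|^2/n).\tag{A.8}$$
Lemma A.1(a) and a net argument give $\mathbb E\|X\|^4\lesssim(N+n)^2$. Thus $\mathbb E\Xi^2\lesssim(1+x)^2$.

Let $H_{ij}=f'(Z_{ij}/\tau)$, and let $\dot Z$ be the derivative of $Z$ in the direction of an independent copy of $\zeta$. By (R3), $\mathbb E\|F-\mathbb EF\|^2\lesssim\tau^{-2}\mathbb E\|H\circ\dot Z\|^2$.

Given $\zeta$, the matrix $\dot Z$ is centered Gaussian, with covariance $\preceq(\Xi/n)I$ by (A.8). Adding an independent centered Gaussian matrix makes the covariance exactly $(\Xi/n)I$. By Jensen's inequality, this can only increase the expected squared norm. So (R2) gives
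$$\mathbb E\|F-\mathbb EF\|^2\lesssim\mathbb E[\Xi\,\mathcal V(H)]\lesssim(1+x)\{\mathbb E\mathcal V(H)^2\}^{1/2}.$$

Let $S_i=\sum_jH_{ij}^2$. By Step 1, $\mathbb ES_i\lesssim Nq$ and $\mathbb E\sum_{i,j}H_{ij}^4\lesssim N^2q$. The Gaussian Poincaré inequality and (A.8) give
$$\operatorname{Var}S_i\lesssim\sum_j\mathbb E[\Xi\,1\{|U_{ij}|\ge\tau/2\}]\lesssim N(1+x)\sqrt q .$$
Therefore
$$\mathbb E\max_iS_i^2\le2\max_i(\mathbb ES_i)^2+2\sum_i\operatorname{Var}S_i\lesssim N^2(1+x)\sqrt q.$$
Columns are treated in the same way, and we obtain
$$d^{-2}\mathbb E\|F-\mathbb EF\|^2\lesssim q^{1/4}x(1+x)^{3/2}.\tag{A.9}$$

*Step 4: network noise.* Since $f$ is odd, $h(0)=0$. On $[1/z,1]$ we have $|h'|\lesssim1$. We also have $1/2\le h\le1$ there, because $\rho/(zD_{\rm av})\ge4\tau$ and $\operatorname{Var}U^*\le\tau^2$. Put $\gamma=\int h\,d\nu\in[1/2,1]$.

The function $h$ depends on the data, so we need a bound that is uniform in $h$. Let $A^u_{ij}=1\{W_{ij}>u\}$. Then $h(W)=h(1/z)A+\int_{1/z}^1h'(u)A^u\,du$. With expectations now unconditional,
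$$\|h(W)-\gamma\Omega\|\lesssim\|A-\Omega\|+\int_{1/z}^1\|A^u-\mathbb EA^u\|\,du .$$
The right side does not involve $h$, and its second moment is $O(d)$ by (R1).

Combining this with (A.7) and (A.9), the expectation in the lemma is $\lesssim r_1+q^{1/4}(x+x^3)\le r_1+y+y^3$, where $y=xq^{1/12}$. It is also at most 1, so it is $O(r_1+y)$. Finally,
$$y=\frac NT\cdot\frac T{d^2}\,e^{-c_1T/(12d^2)}\lesssim\frac NTe^{-c_1T/(24d^2)}.\qquad∎$$

### Proof of Theorem 2.1

Take $c\le1$. If $T<\min(N,d^2)$, then $r_c\ge e^{-1}$ and the claim is trivial. Otherwise, Lemma 2.3 and Lemma 2.1 with $\tilde\Theta=\sqrt\gamma\,\Theta$ give $\mathbb E[1_{\mathcal S}\ell]\lesssim r_c$.

Suppose that $\mathcal S$ fails and the conclusions of Lemma 2.2 hold. Then $T\lesssim d^2$ or $d\gtrsim N$. In the first case $N/T\lesssim r_1$. If instead $T\ge d^2$ and $d\gtrsim N$, then $N/T\lesssim1/d$. Lemma 2.1 with $\tilde\Theta=(\rho\bar w)^{1/2}\bar D^{-1/2}\Theta$ thus gives $\ell\lesssim1/d+N/T\lesssim r_1$. The remaining event has probability $O(r_1)$. ∎

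### The effect of one link

For a network $W$, let $Q_W$ be the law of $(Y_1,\dots,Y_n)$ started from $Y_0=0$. From here on, $n$ denotes the length of this path, and $m=n/d^2$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

The next lemma uses the second-moment method for sparse mixtures (Ingster and Suslina, 2003). It accounts for the fact that adding a link also changes the normalization of all neighboring links.

**Lemma A.4.** *Let $W$ have nonzero weights in $[1/z,1]$ and all $D_j\asymp d$, and let $m\le d$. Fix a unit $i$ and $w\in[1/z,1]$. Let either $E_j=e_ie_j'$ for all $j$ (the row case) or $E_j=e_je_i'$ for all $j$ (the column case). Let $j$ range over a set of units other than $i$ for which the link $E_j$ is absent from $W$. Put $b_j=\rho w\{(D_i+w)(D_j+w)\}^{-1/2}$. If $|\delta_j|\le8$, then*
$$\Big\|\sum_j\delta_j(Q_{W+wE_j}-Q_W)\Big\|_1\lesssim\sqrt{Nm}\,e^{Cm}+\frac Nd+\sqrt n\Big|\sum_j\delta_jb_j^2\Big|+\sqrt{\frac md}\Big|\sum_j\delta_j\Big|.$$

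**Proof.** Inequalities between matrices are entrywise in this proof.

*Step 1: a reference law.* Let $\Phi_*$ be $\Phi$ with $D_i$ replaced by $D_i+w$, and let $Q_*$ be the corresponding path law. Then $0\le\Phi_*\le\Phi$ and $\|\Phi_*-\Phi\|_F\lesssim d^{-3/2}$. The Kullback–Leibler divergence between $Q_*$ and $Q_W$ is $O(n\|\Phi_*-\Phi\|_F^2)$, so Pinsker's inequality gives $\|Q_*-Q_W\|_1\lesssim\sqrt{m/d}$. Replacing $Q_W$ by $Q_*$ thus costs the last term of the bound.

The coefficient matrix of $W+wE_j$ is $\Phi_*+\Delta_j$, where
$$\Delta_j=b_jE_j-O_j,\qquad O_j=\Phi_*-(I-\gamma_je_je_j')\Phi_*(I-\gamma_je_je_j'),$$
and $\gamma_j=1-\{D_j/(D_j+w)\}^{1/2}\lesssim1/d$. In particular,
$$0\le O_j\le\gamma_j(e_je_j'\Phi_*+\Phi_*e_je_j'),\qquad\|O_j\|_F\lesssim d^{-3/2},\qquad\|\Delta_j\|_F\lesssim1/d.\tag{A.10}$$

Let $\mathcal L_j=dQ_{W+wE_j}/dQ_*$ and $\Psi_{jk}=\mathbb E_*\mathcal L_j\mathcal L_k$. By Cauchy–Schwarz,
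$$\Big\|\sum_j\delta_j(Q_{W+wE_j}-Q_*)\Big\|_1^2\le\sum_{j,k}\delta_j\delta_k(\Psi_{jk}-1).\tag{A.11}$$
Multiplying the Gaussian likelihood ratios gives
$$\Psi_{jk}=\mathbb E_{jk}e^{\mathcal Q},\qquad\mathcal Q=\sum_{t=1}^{n-1}Y_t'\Delta_j'\Delta_kY_t .$$
Here $\mathbb E_{jk}$ refers to the coefficient matrix $M_{jk}=\Phi_*+\Delta_j+\Delta_k$, to which Lemma A.1 applies.

The form $\mathcal Q$ can be written $\sum_l\lambda_lg_l^2$ with $\max|\lambda_l|\lesssim d^{-2}$ and $\sum\lambda_l^2\lesssim m/d^2$. Expanding $-\frac12\sum_l\log(1-2\lambda_l)$ gives
$$\log\Psi_{jk}=x_{jk}+\tfrac12\operatorname{Var}_{jk}\mathcal Q+O(m/d^4),\qquad x_{jk}:=\mathbb E_{jk}\mathcal Q=O(m).\tag{A.12}$$
In particular, $|\Psi_{jj}-1|\lesssim me^{Cm}$.

*Step 2: the variance for $j\ne k$.* In the column case $E_j'E_k=0$. Hence $\|\Delta_j'\Delta_k\|_F\lesssim d^{-5/2}$ and $\operatorname{Var}_{jk}\mathcal Q\lesssim m/d^3$.

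In the row case $e_i'O_k=\gamma_k(\Phi_*)_{ik}e_k'=0$, because that link is absent. Therefore $\Delta_j'\Delta_k=b_jb_ke_je_k'+O_j'O_k$. By Lemma A.1(b), $\sum_tY_{jt}Y_{kt}$ has variance $(n-1)\{1+O(1/d)\}$. The form associated with $O_j'O_k$ has variance $O(n/d^6)$.

Let $\chi=1$ in the row case and $\chi=0$ in the column case. In both cases,
$$\operatorname{Var}_{jk}\mathcal Q=\chi(n-1)b_j^2b_k^2+O(m/d^3).\tag{A.13}$$

*Step 3: the mean for $j\ne k$.* We claim that
$$\sum_{j\ne k}|x_{jk}|\lesssim m(N+N^{3/2}/d).\tag{A.14}$$
By (A.10), $0\le M_{jk}\le\tilde M:=\Phi_*+b_jE_j+b_kE_k$, and $\|\tilde M\|\le\rho_1$. Hence $0\le\operatorname{Var}_{jk}Y_t\le\tilde\Sigma:=\sum_s\tilde M^s\tilde M'^s$.

Also by (A.10), $|\Delta_j|$ is at most $C/d$ times a sum of three matrices $\alpha_j\beta_j'$. The pairs $(\alpha_j,\beta_j)$ are $(e_j,\Phi_*'e_j)$, $(\Phi_*e_j,e_j)$, and either $(e_i,e_j)$ in the row case or $(e_j,e_i)$ in the column case. All these vectors are nonnegative with norm at most 1. So $|x_{jk}|$ is at most $Cm$ times a sum of nine terms $(\alpha_j'\alpha_k)(\beta_j'\tilde\Sigma\beta_k)$, one for each choice of types for $j$ and $k$.

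If neither type is $(e_i,e_j)$, then $\|\sum_j\alpha_j\|\le\sqrt N$ for both types. Thus $\sum_{j,k}\alpha_j'\alpha_k\le N$, and the second factor is bounded.

Otherwise we are in the row case. There $\|\sum_j\beta_j\|\le\sqrt N$ for every type, and we use $\alpha_j'\alpha_k\le1$. Write $\tilde M=\Phi_*+e_iy'$ with $\|y\|\lesssim1/d$. For nonnegative $\beta$,
$$\beta'(\tilde M^s-\Phi_*^s)=\sum_{r<s}(\beta'\Phi_*^re_i)\,y'\tilde M^{s-1-r}.$$
The norms of these vectors sum over $s$ to at most $C\beta'\psi/d$, where $\psi=\sum_r\Phi_*^re_i$ has bounded norm. With $\Sigma_*=\sum_s\Phi_*^s\Phi_*'^s$, it follows that
$$\beta_j'\tilde\Sigma\beta_k\le\beta_j'\Sigma_*\beta_k+C(\beta_j+\beta_k)'\psi/d .$$
Neither $\Sigma_*$ nor $\psi$ depends on $(j,k)$. The right side therefore sums to $O(N+N^{3/2}/d)$, which proves (A.14).

*Step 4: summation.* Since $m\le d$, (A.12) and (A.13) imply, for $j\ne k$,
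$$\big|\Psi_{jk}-1-\tfrac12\chi(n-1)b_j^2b_k^2\big|\lesssim e^{Cm}|x_{jk}|+d^{-2}.$$
For $j=k$ the left side is $O(me^{Cm})$. Also $me^{Cm}N^{3/2}/d\le Nm^2e^{2Cm}+N^2/d^2$. By (A.14), after enlarging $C$, the right side of (A.11) is
$$\lesssim n\Big(\sum_j\delta_jb_j^2\Big)^2+Nme^{Cm}+N^2/d^2 .$$
Taking square roots completes the proof. ∎

### Proof of Theorem 2.2

*A family of parameters.* Put $p=d/N$, $\theta_i=\sqrt p$ and $B=(I+\mathbf 1\mathbf 1')/2$. Then $\Omega_{ij}=p(1+\pi_i'\pi_j)/2$. Give each group $\lfloor N/(2K)\rfloor$ pure units, and arrange the other units in $H\asymp N$ pairs $(i,i^*)$. For $\omega\in\{-1,1\}^H$ and $0<\eta\le1/(2K)$, give pair $l$ the memberships
$$\pi_i=K^{-1}\mathbf 1+\eta\omega_l(e_1-e_2),\qquad\pi_{i^*}=K^{-1}\mathbf 1-\eta\omega_l(e_1-e_2).$$
A leftover unit receives $K^{-1}\mathbf 1$.

Since $\sum_j\pi_j=(N/K)\mathbf 1$, every expected degree equals $D_0=\bar wd(1+1/K)$. Moreover,
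$$\bar\Phi+\bar\Phi'=\rho(\mathbf 1\mathbf 1'+\Pi\Pi')/\{N(1+1/K)\}.$$
The nonnegative matrix $\Pi\Pi'$ has row sums $N/K$, so the second eigenvalue is at most $\rho/(K+1)$. Thus all these parameters lie in $\mathcal M(N,d)$.

*Reduction to two hypotheses.* Let $\operatorname{Ham}$ denote Hamming distance. A nontrivial relabeling costs a constant loss on the pure units, so $\ell(\Pi_{\omega'},\Pi_\omega)\gtrsim\eta^2\operatorname{Ham}(\omega',\omega)/N$. Given $\hat\Pi$, let $\hat\omega$ minimize $\ell(\hat\Pi,\Pi_{\hat\omega})$. The triangle inequality for $\sqrt\ell$ gives $\ell(\hat\Pi,\Pi_\omega)\gtrsim\eta^2\operatorname{Ham}(\hat\omega,\omega)/N$.

Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Assouad's lemma then gives an $\omega$ with $\mathbb E\operatorname{Ham}(\hat\omega,\omega)\ge H/4$. Since $\operatorname{Ham}\le H$, we get $\mathbb P(\ell\ge c\eta^2)\ge1/8$. It remains to show that this total variation condition holds for $\eta^2\asymp\min(1,r_C)$.

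Changing the sign of the pair $(i,i^*)$ from $-1$ to $1$ leaves the link probabilities within the pair unchanged. For $j\notin\{i,i^*\}$, put $t_j=\pi_{j1}-\pi_{j2}$, and note that $\sum_jt_j=0$. The change adds $\eta pt_j$ to $\Omega_{ij}$ and $\Omega_{ji}$, and subtracts it from $\Omega_{i^*j}$ and $\Omega_{ji^*}$. All these probabilities lie in $[p/2,7p/8]$.

*The term $1/d$.* The Kullback–Leibler divergence between the two laws of $A$ is $O(\eta^2d)$. By data processing and Pinsker's inequality, $\eta^2=c/d$ is admissible. If $T>d^2\log N$, then $r_1\le2/d$ and we are done.

*The time-series term.* Assume $T\le d^2\log N$. Put $n=T+T_0$ with $T_0=\lceil C\log N\rceil$, so that $m\le d$. The proof of Lemma A.1(c) uses only the norm bound, so it applies to every network. The last $T$ observations of a path of length $n$ started at zero are therefore within total variation $1/8$ of a stationary sample.

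Interpolate linearly between the two probability matrices, obtaining $\Omega(u)$ for $0\le u\le1$. Let $P_u=\mathbb E_uQ_W$. It suffices to show $\|P_1-P_0\|_1\le1/2$.

The law $P_u$ is affine in each link probability. Its derivative in $u$ is thus a sum of four terms, for the row and the column of each of $i$ and $i^*$. The term for row $i$ is
$$\eta p\;\mathbb E_u\sum_{j\notin\{i,i^*\}}\delta_j(Q_{W+we_ie_j'}-Q_W),\qquad\delta_j=t_j\frac{1-A_{ij}}{1-\Omega_{ij}(u)},$$
where $w\sim\nu$ is independent of $W$. The other three have the same form up to sign. Here $|\delta_j|\le8$, and $\delta_j=0$ when the link is present. The sum $\sum_j\delta_j$ has mean $\sum_jt_j=0$ and variance $O(d)$.

All expected degrees equal $D_0$ along the interpolation. So $\mathbb E_u|D_j-D_0|\lesssim\sqrt d$, and the event $\mathcal E_0$ that all $D_j\asymp d$ has probability at least $1-CN^{-3}$. Its complement contributes $O(N^{-2})$ to the expected norm of the sum.

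On $\mathcal E_0$ we apply Lemma A.4. There $b_j^2$ differs from $\rho^2w^2/\{(D_i+w)(D_0+w)\}$ by $O(d^{-3}|D_j-D_0|)$. Since $m\le d\le N$,
$$\sqrt n\;\mathbb E_u\Big[1_{\mathcal E_0}\Big|\sum_j\delta_jb_j^2\Big|\Big]\lesssim\frac{\sqrt m}d\Big(\sqrt d+\frac N{\sqrt d}\Big)\lesssim\frac Nd .$$
The last term in Lemma A.4 has expectation $O(\sqrt m)$. Integrating over $u$ gives
$$\|P_1-P_0\|_1\lesssim\eta p\Big(\sqrt{Nm}\,e^{Cm}+\frac Nd\Big)=\eta\Big(\sqrt{n/N}\,e^{Cm}+1\Big).$$

Hence $\eta^2=c\min\{1,(N/n)e^{-2Cn/d^2}\}$ is admissible. We have $T_0\lesssim d^2$, $T_0\lesssim N$ and $N/n\ge\frac12\min(N/T,N/T_0)$. This value of $\eta^2$ is therefore $\gtrsim\min\{1,(N/T)e^{-2CT/d^2}\}$. Taking the larger of the two admissible values completes the proof. ∎

### Proof of Corollary 2.1

Put $s=T/d^2$ and $y=N/(\epsilon d^2)$, so that $(N/T)e^{-as}=\epsilon y/(se^{as})$. We use $e^u-1\le ue^u\le e^{2u}-1$ for $u\ge0$. Let $b\ge1$ be a large constant, and let $c,C$ be the exponents in the two theorems.

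If $cs\ge b\log(1+y)$, then $cse^{cs}\ge(1+y)^b-1\ge by$. Theorem 2.1 bounds the risk by a constant times $1/d+\epsilon/b$. This is at most $\epsilon$ when $b$ and $\epsilon d$ are large enough.

If $2Cs\le b^{-1}\log(1+y)$, then $Cse^{Cs}\le(1+y)^{1/b}-1\le y/b$. Theorem 2.2 bounds the risk below by a constant times $\min(1,b\epsilon)$. This exceeds $\epsilon$ when $b$ is large and $\epsilon$ is below a small constant. ∎
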